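# Identifiability of Partially Observed Linear Acyclic Models with Black-Box Atomic Units: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for partially observed linear non-Gaussian acyclic models (PO-LiNGAM) treat a set of latent variables as one atomic unit, yet assume that its members have independent noises. We drop this assumption. Units are random vectors linked by a linear acyclic system, and the noise inside a unit may be nonlinearly dependent. A scalar noise need only be non-Gaussian. A vector noise must be non-Gaussian and light-tailed, and the zero set of its characteristic function must have no cylindrical component, which holds generically.

We prove that if the units act injectively through distinct subspaces, then the measured distribution determines these subspaces, even when they overlap or are nested. For such models, under rank faithfulness, we characterize when two graphs are indistinguishable. We also give a necessary and sufficient condition, checkable in polynomial time, for the graph and its coefficients to be identifiable. Pure children are not required, and a latent unit may have a single child. The results concern the population distribution.

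## Contents

A Introduction · B Related work · C Model · D Identification results · E When the identifiability condition is violated · F Illustration · G Computational complexity · H Proofs · I Notations and terms

## A Introduction

Jin et al. (2024) recover a causal graph with latent variables by grouping them into atomic units and locating each unit through its pure children. Their method does not look inside a unit. Their model nevertheless prescribes its interior, since every variable has its own independent noise. This is hard to defend for variables that were grouped because they could not be told apart. We ask what can be identified when the noise of a unit is a black box.

The obstacle is absorption. If one unit acts on the measured variables through a subspace contained in that of another, its noise can be merged into the larger black box. The simplest case is

$$X_1=\varepsilon_1+Z_1,\qquad X_2=\beta X_1+\varepsilon_2+Z_2, \tag{1}$$

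where $\varepsilon_1$, $\varepsilon_2$ and the vector $Z=(Z_1,Z_2)$ are independent, and the law of $Z$ is unknown. Independence tests between linear forms and cumulants of bounded order need not reveal $\beta$ (Proposition 2).

Absorption does leave a trace in the complex zeros of the characteristic function. For example, if $\varepsilon_1$ is bounded and $\zeta$ is a zero of its characteristic function, then

$$\mathbb E\exp\{i(\zeta-\beta s)X_1+isX_2\}=0\quad\text{for all real }s,$$

for every light-tailed $Z$. We build a complete identifiability theory on this trace. It assumes the noise condition of Definition 2, and its graphical part assumes reduced, rank-faithful models (Definition 3). The contributions are:

a.) The number of units, their dimensions and their subspaces are identifiable (Theorem 1).

b.) Two graphs are indistinguishable exactly when they have the same weighted family of vertex sets, computed by minimum cuts (Theorem 2).

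c.) Three graphical conditions are necessary and sufficient for identifying the graph and its coefficients (Theorem 3).

The conditions cover model (1) for $\beta\neq0$. They also cover a latent chain of increasing dimensions seen through a single measured vector. Throughout, the inputs to a unit enter linearly, and there are no cycles between units.

## B Related work

Earlier results can be grouped by their setting.

1.) (Scalar noise) Independence tests: The generalized independent noise (GIN) condition (Xie et al., 2020) locates latent variables through pure children. Jin et al. (2024) allow latent variables anywhere in the graph and introduce atomic units.

2.) (Scalar noise) Overcomplete independent component analysis: Pairwise non-parallel mixing columns with non-Gaussian sources are identifiable (Kagan et al., 1973; Eriksson & Koivunen, 2004). Salehkaleybar et al. (2020) apply this to causal models, and Schkoda et al. (2024) and Cai & Hara (2026) give cumulant-based algorithms.

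3.) (Scalar noise) Complete characterizations: These are the closest works. Adams et al. (2021) give necessary and sufficient conditions for identifying the sparsest graph. Dai et al. (2026) characterize distributional equivalence, also for cyclic graphs. When all units are scalar, our Theorems 2 and 3 are versions of these results and are not new. In that case nested subspaces cannot occur, and every latent variable needs two children.

4.) (Vector noise) Independent subspaces and groups: Uniqueness is known for subspaces that form a direct sum (Gutch & Theis, 2012). Entner & Hoyer (2012) order fully measured groups of variables. Neither setting has latent units.

5.) (Dependent noise) General confounding: Tramontano et al. (2024) study coefficients among measured variables when their errors may be arbitrarily dependent. There the effect in (1) is not identifiable. Our conclusion differs because each variable keeps a private noise and $Z$ satisfies Definition 2.

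6.) Tools: Separating a convolution by the components of its zero set is an idea from blind deconvolution (Lane & Bates, 1987). The signature in Theorem 2 is a weighted form of the $\alpha$-function of Mason (1972).

## C Model

**Definition 1 (Model with black-box units).** Let $\mathcal G$ be a finite directed acyclic graph whose vertices, called units, are measured or latent. Unit $v$ is a random vector $V_v\in\mathbb R^{d_v}$ with

$$V_v=\sum_{u\in \mathrm{Pa}(v)}B_{vu}V_u+\varepsilon_v,$$

where the vectors $\varepsilon_v$ are independent. The measured units are stacked into $X\in\mathbb R^p$. The division of $X$ into units is known, and nothing is known about the latent units.

PO-LiNGAM is the case where all $d_v=1$. Solvable linear feedback inside a unit can be absorbed into $B$ and $\varepsilon_v$. A root unit may be the output of a nonlinear system. Dependent disturbances acting on overlapping sets of variables are represented by one root unit for each set.

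For measured $v$, let $E_v$ embed its coordinates in $\mathbb R^p$. For latent $v$, let $E_v=0$. Then

$$X=\sum_vA_v\varepsilon_v,\qquad A_v=E_v+\sum_{c\in\mathrm{Ch}(v)}A_cB_{cv}. \tag{2}$$

The column space $S_v$ of $A_v$ is the *effect subspace* of $v$.

A set $C\subseteq\mathbb C^d$ is a *cylinder in direction* $u\in\mathbb R^d\setminus\{0\}$ if $C+su=C$ for all $s\in\mathbb C$. Degenerate Gaussian laws count as Gaussian.

**Definition 2 (Atomic noise).** A scalar noise is atomic if it is non-Gaussian. A noise $\varepsilon$ of dimension $d\ge2$ is atomic if:

a.) it is non-Gaussian;

b.) it is light-tailed, meaning $\Pr(\|\varepsilon\|>t)\le K e^{-t^{1+\delta}}$ for some $K,\delta>0$ and all $t>0$;

c.) no irreducible component of the zero set of its characteristic function in $\mathbb C^d$ is a cylinder in any real direction.

By b.), the characteristic function is entire of finite order. Condition c.) says that no part of its zero set comes from a function of fewer linear coordinates. Invertible linear maps preserve atomicity.

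**Proposition 1.** *For $d\ge2$, the following laws are atomic.*

*(i) Every non-constant bounded law such that each nonzero linear form has a unique maximizer or a unique minimizer on the support.*

*(ii) Every light-tailed, non-Gaussian elliptical law with a positive definite shape matrix.*

*(iii) For any light-tailed law $\mu$ and almost every $\theta\in(0,\infty)^{3d}$, the law proportional to $\mu+\sum_{j=1}^{3d}\theta_jN(0,jI)$.*

Case (i) includes every law whose support is a strictly convex body. It also includes $(H,H^2)$ when the support of $H$ is a nondegenerate compact interval.

**Ranks.** Attach to each measured unit $x$ a new child $\bar x$, its *terminal*, with dimension $d_x$ and subspace $S_{\bar x}=\operatorname{col}E_x$. Terminals are vertices but not units. Let $C_v$ be the set of children of $v$, including its terminal if it has one. Write $d(J)$ for the total dimension of a vertex set $J$.

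Let $\partial J$ consist of the members of $J$ that are terminals or have a child outside $J$. Define

$$r(I)=\min_{J\supseteq I}d(\partial J). \tag{3}$$

This is the least total dimension of a vertex set meeting every directed path from $I$ to a terminal. Indeed, $\partial J$ is such a cut. Conversely, given a cut, the set $J$ of vertices all of whose paths to terminals meet it has $\partial J$ inside the cut.

**Definition 3 (Regular model).** A graph is *reduced* if $r(\{v\})=d_v$ for every unit, and no two distinct units satisfy $r(\{u,v\})=d_u=d_v$. A model is *rank-faithful* if $\dim\sum_{i\in I}S_i=r(I)$ for every vertex set $I$. A model is *regular* if its graph is reduced, it is rank-faithful, and its noises are atomic.

Almost all coefficients are rank-faithful (Lemma 2). For such coefficients, reducedness says that every $A_v$ is injective and that distinct units have distinct subspaces. This is the usual normalization: coordinates with no effect on $X$ are discarded, and noises with the same subspace are merged.

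## D Identification results

### D.1 Locating the units

**Theorem 1.** *Suppose that $\sum_vA_v\varepsilon_v$ and $\sum_wA'_w\varepsilon'_w$ are finite sums with the same law. In each sum, let the noises be independent and atomic, and let the matrices be injective with distinct column spaces. Then the two sums have the same set of column spaces.*

*If two matched noises have dimension at least two and are bounded, then $A_v\varepsilon_v$ and $A'_w\varepsilon'_w$ have the same law up to a shift.*

The theorem needs no graph, no genericity of the matrices and no moments of the scalar noises. One subspace may be all of $\mathbb R^p$. Thus, for $p\ge2$, pairwise non-parallel mixing columns of a scalar PO-LiNGAM remain identifiable after an unknown independent atomic vector is added to $X$.

### D.2 Equivalence of graphs

Let $\operatorname{cl}(I)=\{u:r(I\cup\{u\})=r(I)\}$. A set equal to its closure is a *flat*. For each unit $v$ put

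$$F_v=\operatorname{cl}(C_v),$$

which contains $v$. The *signature* of the graph assigns to each vertex set $F$ the weight

$$\sigma(F)=\sum_{v:\,F_v=F}d_v .$$

**Theorem 2.** *For reduced graphs $\mathcal G$ and $\mathcal H$ with the same terminals, the following are equivalent.*

*(i) Some law of $X$ is generated by a regular model on each graph.*

*(ii) The regular models on the two graphs generate the same set of laws of $X$.*

*(iii) Some dimension-preserving bijection between their units, extended by the identity on terminals, carries one signature to the other.*

The bijection may exchange measured and latent units.

### D.3 The identifiability condition

A regular model is *identifiable* if every regular model with the same law of $X$ has the same graph and coefficients, up to renaming latent units and changing bases inside them.

**Theorem 3.** *A regular model is identifiable if and only if its graph satisfies all of the following.*

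*(I1) For every unit $v$, $r(C_v)=d(C_v)$.*

*(I2) For every unit $v$, each unit in $F_v$ is $v$, a child of $v$, or an ancestor of $v$.*

*(I3) There is no edge $u\to w$ between units with $d_u=d_w$ such that $u\in F_w$ and $u\in F_c$ for every parent $c$ of $w$ that descends from $u$.*

Here (I1) says that the children of a unit act through independent subspaces. Condition (I2) says that the sum of these subspaces contains no unrelated unit. Condition (I3) rules out an exchange of two units of equal dimension.

Pure children provide one way to meet these conditions.

**Corollary 1.** *Suppose that every latent unit $v$ has a set of measured children, of total dimension greater than $d_v$, that have no other parent and no child unit. Then the graph is reduced and satisfies (I1)–(I3), whatever its other edges are.*

## E When the identifiability condition is violated

In a regular model, Theorem 1 still gives the number, dimensions and subspaces of the units. What is lost depends on the condition.

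(i) Violation of (I1): The coefficients on the edges leaving some unit can be changed.

(ii) Violation of (I2): An edge can be added.

(iii) Violation of (I3), when (I2) holds: Two units can exchange roles. This is the familiar ambiguity of (1) under a scalar linear confounder.

The noise condition cannot simply be omitted. A noise uniform on a square has the same law as the sum of two scalar noises along its sides, so the number of units would be ambiguous.

## F Illustration

**Example 1 (A deep chain).** Consider $L_k\to\dots\to L_1\to X$, with dimensions strictly increasing along the arrows. Each flat consists of a unit, its child and its ancestors, and possibly the terminal. Conditions (I1)–(I3) hold. So in a regular model the depth, the widths and the coefficients are identifiable up to changes of basis, although every latent unit has one child.

**Example 2 (All measured variables confounded).** Take any acyclic graph on at least two measured units. Add a latent root $U$ of dimension $p$ with an edge to each of them.

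The subspaces of the measured units are independent, which gives (I1). For measured $x$, the flat $F_x$ contains no measured unit other than $x$ and its children. The unit $U$ is a parent of every other unit and has a larger dimension. Hence (I2) and (I3) hold, and regular models on this graph are identifiable.

Model (1) with $\beta\ne0$ is the smallest instance. It lies beyond the methods in items 1.) and 2.) of Section B.

**Proposition 2.** *In model (1) with atomic noises and $\beta\ne0$, no two nonzero linear forms of $X$ are independent. Moreover, for every $k$ there are two such models with different $\beta$ and the same cumulants up to order $k$.*

**Example 3 (An ambiguity with no scalar counterpart).** Let $u_1,u_2$ be scalar, $d_v=2$ and $d_X=4$. Compare the graphs

$$\{u_1,u_2\}\to v\to X\qquad\text{and}\qquad v\to\{u_1,u_2\}\to X.$$

Both signatures put weight $2$ on $\{u_1,u_2,v\}$ and weight $6$ on the set of all vertices. By Theorem 2, the graphs are indistinguishable.

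## G Computational complexity

Each value of $r$ is a minimum vertex cut. With $n$ units, all the flats $F_v$ are found by $O(n^2)$ maximum-flow computations. Hence reducedness and (I1)–(I3) can be checked in polynomial time, as can Theorem 2(iii) for a given bijection. We make no claim about the time or sample size needed to learn the model from data.

## H Proofs

We use three classical facts and three lemmas. Write $\varphi$ for characteristic functions, and $\langle\cdot,\cdot\rangle$ for the bilinear dot product.

**(F1)** The zero set of a nonzero entire function is a locally finite union of unique irreducible hypersurfaces, along each of which the function has a well-defined order. On each of them, the regular points lying on no other component are open and dense. Irreducible hypersurfaces that share a nonempty relatively open piece coincide (Chirka, 1989).

**(F2)** Let $f,g$ be entire of order at most $\rho$, with $f(0)=g(0)=1$ and the same zeros with multiplicity. Then $f=e^Pg$ for a polynomial $P$ of degree at most $\rho$ with $P(0)=0$. This is Hadamard's factorization theorem, applied on each complex line through the origin.

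**(F3)** A characteristic function that is the exponential of a polynomial near the origin is Gaussian. This is Marcinkiewicz's theorem (Kagan et al., 1973), applied to one-dimensional projections.

**Lemma 1.** *Let $\Psi$ be a quotient of nonzero entire functions, with nonzero order along an irreducible hypersurface $C$. Let $u_1,\dots,u_n$, $n\ge1$, be nonzero real vectors such that $C$ is a cylinder in none of these directions. Then the meromorphic function $\partial_{u_1}\cdots\partial_{u_n}\log\Psi$ is not identically zero.*

*Proof.* Suppose that $u_j$ is tangent to $C$ on an open set of regular points. Then $C$ and $C+su_j$ share an open piece for all small complex $s$. By (F1) they coincide, so $C$ is a cylinder in direction $u_j$, which is excluded.

Hence $C$ has a regular point, on no other component of the numerator or denominator, at which no $u_j$ is tangent. Near it, write $\Psi=f^kg$, where $f$ defines $C$, $k\ne0$ and $g$ is holomorphic and nowhere zero. The derivative equals

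$$k(-1)^{n-1}(n-1)!\,\frac{\prod_j\partial_{u_j}f}{f^{n}}+\frac{h}{f^{n-1}}$$

with $h$ holomorphic. Since every $\partial_{u_j}f$ is nonzero at the point, this has a pole. □

**Lemma 2.** *(a) If $v$ is a root unit and $v\notin I$, then deleting $v$ does not change $r(I)$, and*

$$r(I\cup\{v\})=\min\{r(I)+d_v,\ r(I\cup C_v)\}. \tag{4}$$

*(b) Almost all coefficients give a rank-faithful model.*

*Proof.* (a) Removing $v$ from $J$ does not affect whether any other vertex lies in $\partial J$. The vertex $v\in J$ contributes $d_v$ to $d(\partial J)$ unless $C_v\subseteq J$. Minimizing over the two cases gives (4).

(b) Start with the terminals, where $r(I)=d(I)$, and add units from the leaves upward. Let $W=\sum_{i\in I}S_i$ and $T=\sum_{c\in C_v}S_c$. The space $S_v$ is spanned by $d_v$ generic vectors of $T$, so

$$\dim(W+S_v)=\min\{\dim W+d_v,\ \dim(W+T)\}.$$

This is recursion (4). For measured $v$, the block on the terminal is fixed to the identity. This loses nothing, since a generic block is invertible and can be divided out. □

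Two consequences will be used. First, $r$ is the dimension function of a family of subspaces, so closure has its usual properties. Second, let $D$ be closed under taking children and contain all terminals. Then $r$ restricts to the rank function of the subgraph on $D$, and is determined by this restriction and the sets $C_v$ for $v\notin D$.

**Lemma 3.** *(a) On a fixed vertex set with fixed dimensions, $r$ and $\sigma$ determine each other.*

*(b) If a unit $v$ lies in $\operatorname{cl}(I)$, and $I$ contains neither $v$ nor an ancestor of $v$, then $F_v\subseteq\operatorname{cl}(I)$.*

*(c) For measured $x$, $F_x$ is the smallest of the flats $F_v$ that contain $\bar x$.*

*(d) The function $r$ determines which units have a directed path to a given terminal.*

*Proof.* Let $F$ be a flat, and let $J\supseteq F$ attain the minimum in (3). Then $r(J)\le d(\partial J)=r(F)$, so $J=F$. A unit $v$ lies in $F\setminus\partial F$ exactly when $F_v\subseteq F$. Therefore

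$$r(F)=d(\partial F)=d(F)-\sum_{F'\subseteq F}\sigma(F'). \tag{5}$$

(a) The signature is supported on flats, so (5) recovers it from $r$ by induction on $|F|$. Conversely,

$$r(I)=\min_{J\supseteq I}\Big[d(J)-\sum_{F'\subseteq J}\sigma(F')\Big].$$

Indeed, $F_v\subseteq J$ implies $v\in J\setminus\partial J$, so each bracket is at least $d(\partial J)\geq r(I)$. Equality holds at $J=\operatorname{cl}(I)$ by (5).

(b) Put $J=\operatorname{cl}(I)$ and suppose $v\in\partial J$. Removing $v$ and its ancestors from $J$ leaves a set $J'\supseteq I$ with $\partial J'\subseteq\partial J\setminus\{v\}$. Then $r(I)<d(\partial J)$, contradicting (5). So $C_v\subseteq J$.

(c) Let $\bar x\in J=F_v$ with $v\ne x$. Suppose $x\notin J\setminus\partial J$. Then $J\setminus\{\bar x\}$ contains $C_v$ and has boundary $\partial J\setminus\{\bar x\}$, again contradicting (5). So $C_x\subseteq J$.

(d) By the cut description of $r$, a unit has a path to $\bar x$ exactly when it lies outside the closure of the other terminals. □

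### H.1 Proof of Proposition 1

A cylinder contains a complex line $\{z+su:s\in\mathbb C\}$ with $u$ real and nonzero. For condition c.), it therefore suffices to show that $\varphi$ vanishes identically on no such line.

(i) Replacing $u$ by $-u$ if necessary, let $x_0$ be the unique maximizer of $\langle u,\cdot\rangle$ on the support. As $y\to\infty$, the law tilted by $e^{y\langle u,x\rangle}$ concentrates at $x_0$. Hence

$$\frac{\varphi(z-iyu)}{\mathbb Ee^{y\langle u,\varepsilon\rangle}}\longrightarrow e^{i\langle z,x_0\rangle}\ne0 .$$

A bounded non-constant law is light-tailed and non-Gaussian.

(ii) Here $\varphi(z)=e^{i\langle m,z\rangle}g(\langle z,\Sigma z\rangle)$ with $g$ entire and $g(0)=1$. On the line, $\langle z,\Sigma z\rangle$ is a non-constant polynomial in $s$, because $\langle u,\Sigma u\rangle>0$. So $\varphi$ does not vanish identically there.

(iii) On the line, the Gaussian characteristic functions are the powers $h,h^2,\dots,h^{3d}$ of a non-constant, nowhere zero entire function $h(s)$. Choose rational $s_1,\dots,s_{3d}$ at which $h$ takes distinct values. If the mixture's characteristic function vanishes at these points, then $\theta$ solves an invertible Vandermonde system.

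For fixed $s_1,\dots,s_{3d}$, the real part of the solution is smooth in $(z,u)\in\mathbb C^d\times\mathbb S^{d-1}$ wherever the system is invertible. So the exceptional $\theta$ lie in countably many smooth images of manifolds of dimension $3d-1$, a null set.

The mixture is light-tailed. The fourth cumulant of its first coordinate is rational in $\theta$, and is positive for large equal weights. So the mixture is non-Gaussian for almost every $\theta$. □

### H.2 Proof of Theorem 1

For a noise of dimension at least two, put $f_v(z)=\varphi_v(A_v^\top z)$, and define $f'_w$ likewise. By (F2) and (F3), $f_v$ has zeros, since otherwise $\varepsilon_v$ would be Gaussian.

The map $A_v^\top$ is onto. Hence the components of the zero set of $f_v$ are the preimages of those of $\varphi_v$. By atomicity:

$(\ast)$ each such component is a cylinder in a real direction $u$ exactly when $u\perp S_v$.

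Let $\Phi=\prod f_v$ and $\Phi'=\prod f'_w$. Let $a_1,\dots,a_n$ span the distinct one-dimensional column spaces occurring in either sum. Near the origin in $\mathbb R^p$, equality of the laws gives

$$\log\Phi(t)-\log\Phi'(t)=\sum_{j=1}^ng_j(\langle a_j,t\rangle). \tag{6}$$

Here $g_j$ is the difference of the log-characteristic functions of the two suitably scaled scalar noises on line $j$, with a missing noise contributing zero. The $g_j$ are continuous, and we differentiate them as distributions.

(i) *$\Phi$ and $\Phi'$ have the same zeros with multiplicity.* This is immediate if $n=0$. Otherwise, suppose that $\Phi/\Phi'$ has nonzero order along a component $C$. It comes from a noise whose subspace $S$ has dimension at least two.

Since $S\not\subseteq\mathbb Ra_j$, we can choose $u_j\perp a_j$ with $u_j\not\perp S$. The operator $\partial_{u_1}\cdots\partial_{u_n}$ annihilates the right side of (6). So the meromorphic function $\partial_{u_1}\cdots\partial_{u_n}\log(\Phi/\Phi')$ vanishes on a real neighborhood of the origin, and hence everywhere. This contradicts $(\ast)$ and Lemma 1.

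(ii) *The subspaces of dimension at least two agree.* By $(\ast)$, each component determines the subspace it comes from, and each subspace contributes a component. Thus (i) matches the subspaces.

Within each sum the subspaces are distinct, so matched factors have the same zeros with multiplicity. By (F2), $f_v=e^{P_v}f'_w$ for a polynomial $P_v$ with $P_v(0)=0$.

If both noises are bounded, then $\deg P_v\le1$. Since $P_v(-t)=\overline{P_v(t)}$ for small real $t$, we get $P_v(t)=i\langle c,t\rangle$ with $c$ real. This proves the last assertion of the theorem.

(iii) *The lines agree.* The left side of (6) is now a polynomial $P$. Fix $j$. For each $l\ne j$ choose $u_l\perp a_l$ with $\langle u_l,a_j\rangle\ne0$. Apply $\partial_{a_j}^k\prod_{l\ne j}\partial_{u_l}$ to (6), with $k>\deg P$.

This shows that a derivative of $g_j$ vanishes near zero, so $g_j$ is a polynomial there. If line $j$ occurred in only one sum, (F3) would make its noise Gaussian. □

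### H.3 Proof of Theorem 2

Every reduced graph carries a regular model, by Lemma 2 and Proposition 1. So (ii) implies (i).

Assume (i). Theorem 1 matches the units by their subspaces, and this preserves dimensions. Rank faithfulness makes the two rank functions equal. Lemma 3(a) gives (iii).

Assume (iii), and identify the units by the bijection. The rank functions agree by Lemma 3(a). Take a regular model on $\mathcal G$. We construct matrices $A'_v$ for $\mathcal H$, with the same column spaces $S_v$, from the leaves of $\mathcal H$ upward.

Since $v\in\operatorname{cl}(C^{\mathcal H}_v)$, the space $S_v$ lies in the sum of the subspaces of its $\mathcal H$-children. If $v$ is latent in $\mathcal H$, put $A'_v=A_v$ and solve (2) for the coefficients.

If $v$ has terminal $\bar x$ in $\mathcal H$, write

$$A_v=E_xM+\sum_{c\in\mathrm{Ch}_{\mathcal H}(v)}A'_cM_c ,$$

where the sum runs over child units. In any model on $\mathcal H$, the matrix of $v$ has an identity block in the coordinates of $x$, and those of its child units vanish there. Hence

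$$r(\mathrm{Ch}_{\mathcal H}(v)\cup\{v\})=r(\mathrm{Ch}_{\mathcal H}(v))+d_v .$$

So $S_v$ meets the sum of those children's subspaces only in zero, and $M$ is invertible. Put $A'_v=A_vM^{-1}$, use coefficients $M_cM^{-1}$, and replace $\varepsilon_v$ by $M\varepsilon_v$.

The result is a regular model on $\mathcal H$ with the same law of $X$. Exchanging the two graphs gives (ii). □

### H.4 Proof of Theorem 3

By Theorem 1, we may label the units of any competing regular model by their subspaces. Its graph $\mathcal H$ then has the same $r$ and $\sigma$ as $\mathcal G$. Renaming units and changing bases preserve subspaces. So identifiability means that $\mathcal H=\mathcal G$ under this labeling, with the same coefficients after changes of basis.

Unmarked flats and family relations refer to $\mathcal G$.

**Sufficiency.** Assume (I1)–(I3). We show by induction on the number of units that equal rank functions force $\mathcal H=\mathcal G$.

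(i) *If $w$ is a latent child of $u$, then $F_w\not\subseteq F_u$.* Otherwise the children of $w$ lie in $F_u$. They descend from $u$, so by (I2) they are children of $u$. Then $w\in\operatorname{cl}(C_u\setminus\{w\})$, contradicting (I1).

By (I2) and acyclicity, if two distinct units each lie in the other's flat, then one is a child of the other. It follows that distinct latent units of $\mathcal G$ have distinct flats.

(ii) *There is a dimension-preserving permutation $\tau$ of the units with $F^{\mathcal H}_v=F_{\tau(v)}$, taking latent units of $\mathcal H$ to latent units of $\mathcal G$.*

If $v$ has terminal $\bar x$ in $\mathcal H$, let $\tau(v)$ be the parent of $\bar x$ in $\mathcal G$. Their dimensions agree, and so do their flats, by Lemma 3(c). Subtract these contributions from the common signature.

By (i), each latent unit $v$ of $\mathcal H$ now has a unique latent unit $\tau(v)$ of $\mathcal G$ with the same flat. Moreover,

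$$d_w=\sum_{\tau(v)=w}d_v$$

for every latent $w$ of $\mathcal G$. So $\tau$ is onto. It is therefore a bijection, and it preserves dimensions.

(iii) *Every root $\rho$ of $\mathcal H$ is a root of $\mathcal G$ with $\tau(\rho)=\rho$.*

Suppose that $\rho$ has a terminal in $\mathcal H$. Then it is the only unit with a path to that terminal. By Lemma 3(d) the same holds in $\mathcal G$, which proves the claim in this case.

Suppose instead that $\rho$ is latent in $\mathcal H$, and put $u=\tau(\rho)$, which is latent in $\mathcal G$. We first show that

$$\rho\in F_c\ \Longrightarrow\ F_u\subseteq F_c \tag{7}$$

for every unit $c$. Write $F_c=\operatorname{cl}(C^{\mathcal H}_v)$ with $v=\tau^{-1}(c)$. In $\mathcal H$, the unit $\rho$ is nobody's child and has no ancestors. Lemma 3(b), applied in $\mathcal H$, gives $F^{\mathcal H}_\rho\subseteq F_c$, which is (7).

If $u\ne\rho$, then $\rho\in F_u$ and $u\in F_u\subseteq F_\rho$. So one of $u,\rho$ is a child of the other. An edge $\rho\to u$ contradicts (i). An edge $u\to\rho$ contradicts (I3), because (7) puts $u$ in $F_\rho$ and in $F_c$ for every parent $c$ of $\rho$.

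Hence $u=\rho$, and $\rho$ is latent in $\mathcal G$. A parent $c$ of $\rho$ would have $F_\rho\subseteq F_c$ by (7), contradicting (i). So $\rho$ is a root of $\mathcal G$.

(iv) *Induction.* The root $\rho$ has the same flat in both graphs, and the same terminal if any. It has no ancestors, so (I2) gives $C^{\mathcal H}_\rho\subseteq C_\rho$. The two sets have equal rank, so (I1) makes them equal.

Delete $\rho$ and its terminal. The rank functions still agree, and (I1)–(I3) persist. By induction, $\mathcal H=\mathcal G$.

(v) *Coefficients.* The matrices $A_v$ and $A'_v$ are injective with the same column space. For measured $v$, their identity blocks force $A_v=A'_v$. For latent $v$, a change of basis achieves this. By (I1), the children's subspaces form a direct sum, so (2) determines every $B_{cv}$.

**Necessity.** Fix a regular model on $\mathcal G$.

(i) Suppose that (I1) fails at $v$. Then $\sum_{c\in\mathrm{Ch}(v)}A_cm_c=0$ for vectors $m_c$ that are not all zero. The terminal of $v$ takes no part in this relation, because child units vanish in its coordinates.

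Add $m_c$ to the first column of $B_{cv}$ for each $c$. This changes the coefficients and leaves every $A_u$ fixed. A change of basis that fixes every injective $A_u$ is the identity, so the model is not identifiable.

(ii) Suppose that (I2) fails, with $u\in F_v$ neither $v$, a child nor an ancestor of $v$. Adding $v\to u$ keeps the graph acyclic. Run recursion (4) in an order valid for the new graph. Since $u\in\operatorname{cl}(C_v)$, all ranks are unchanged.

Section H.3 gives a regular model on the new graph with the same law and the same subspaces. The new coefficient block can be taken nonzero, because $S_u$ lies in the sum of the subspaces of the old child units of $v$.

(iii) Suppose that (I2) holds and (I3) fails at $u\to w$. Let $D$ consist of $u$, its descendants and all terminals. We claim that for each unit $c\in D$, the flat $F_c$ contains both or neither of $u,w$.

If $u\in F_c$, then $F_u\subseteq F_c$ by Lemma 3(b), so $w\in F_c$.

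If $w\in F_c$, then by (I2) the unit $c$ is $w$, a parent of $w$, or a descendant of $w$. In the first two cases, $u\in F_c$ by the failure of (I3), or because $c=u$. In the third, Lemma 3(b) gives $F_w\subseteq F_c$, and $u\in F_w$. This proves the claim.

The transposition of $u$ and $w$ thus preserves the dimensions and the signature of the subgraph on $D$. By Lemma 3(a), it preserves the rank function on $D$.

Form $\mathcal H$ by applying this transposition to the edges inside $D$, keeping all edges that start outside $D$. This graph is acyclic, because no edge leaves $D$. By recursion (4), it has the same rank function as $\mathcal G$.

Section H.3 gives a regular model on $\mathcal H$ with the same law and the same subspaces. It contains the edge $w\to u$, so the original model is not identifiable. □

### H.5 Proof of Corollary 1

Let $P(c)$ be the given set of pure children of a latent unit $c$. Keep only the edges from each $c$ to $P(c)$ and the edges to terminals. The resulting rank function $r_0$ satisfies $r_0\le r$ and is additive over connected components. It has $r_0(\{v\})=d_v$ for every vertex, and for $y\in P(c)$,

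$$r_0(\{c,y\})=r_0(\{c,\bar y\})=\min\{d_c+d_y,\ d(P(c))\}>d_c. \tag{8}$$

These facts show that the graph is reduced.

Each set $C_v$ meets a component in at most one vertex, or in exactly $P(v)$. So $r_0(C_v)=d(C_v)$, which gives (I1).

Adding a unit $u\notin C_v\cup\{v\}$ to $C_v$ increases $r_0$, by additivity and (8), with one exception: $u$ is latent and $P(u)=\{v\}$. In that case $u$ is a parent of $v$ and $d_u<d_v$. This gives (I2) and (I3). □

### H.6 Proof of Proposition 2

Write

$$X=(1,\beta)^\top\varepsilon_1+(0,1)^\top\varepsilon_2+W,$$

where $W$ is an invertible linear image of $Z$, and hence atomic. In particular, $W$ lies on no affine line, so no nonzero linear form of $X$ is constant.

Suppose that $\langle\omega,X\rangle$ and $\langle\eta,X\rangle$ are independent, with $\omega,\eta\neq0$. Then $\omega,\eta$ form a basis, and $\partial_\omega\partial_\eta\log\varphi_X=0$ near the origin. Two further derivatives, in directions orthogonal to $(1,\beta)$ and $(0,1)$, remove the scalar terms. So a product of four directional derivatives annihilates $\log\varphi_W$, contradicting Lemma 1.

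For the second claim, take bounded scalar noises and let $W$ be uniform on a disc. Replacing $\beta$ by a nearby $\beta'$ changes the cumulants of $X$ up to order $k$ by a small amount. This can be offset by a small change in the moments of $W$ up to order $k$.

Any such change is obtained by multiplying the density of $W$ by $1+q$, for a small polynomial $q$ of degree at most $k$ with mean zero. This holds because the Gram matrix of the monomials on the disc is invertible. The new law has the same support, so it is atomic by Proposition 1(i). □

## I Notations and terms

| Notation / Term | Description | Initially used |
|---|---|---|
| $d_v$, $d(J)$ | Dimension of a vertex, total dimension of a set | Section C |
| $A_v$, $S_v$ | Effect matrix and effect subspace | Eq. (2) |
| $\bar x$, $C_v$ | Terminal of $x$; children of $v$, including its terminal | Section C |
| $r(I)$ | Minimum cut from $I$ to the terminals | Eq. (3) |
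| Regular | Reduced and rank-faithful, with atomic noises | Definition 3 |
| $F_v$, $\sigma$ | Closure of $C_v$; signature | Section D.2 |
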